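\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cj}{\mathcal{C}^1}
\newcommand{\vep}{\varepsilon}
\newcommand{\len}{\operatorname{len}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Proof of Sobolev Approximation for ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network trained on the values and the gradients of a target should be able to fit both at once. Czarnecki, Osindero, Jaderberg, Swirszcz and Pascanu proved that one hidden layer of ReLU units can do so for every $\Cj$ target on a compact set, by reduction to Hornik's theorem on sigmoid networks. This paper gives a direct proof, about a page long, which quotes no density theorem. We smooth the target with the Gumbel density, whose Taylor expansion already consists of ridge functions $e^{w\cdot x}$. We then replace each exponential by an explicit network whose slope is the exponential rounded down. The bounds are uniform, hold in every dimension and for leaky ReLU, and include the points where the network has a kink.
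\end{abstract}

\section{Introduction}

Neural networks are often asked to reproduce derivatives as well as values. Sobolev Training~\cite{czarnecki} does this by putting both errors in the loss. Its main theoretical guarantee, Theorem~1 of~\cite{czarnecki}, says that a ReLU or leaky ReLU network with one hidden layer can make both errors arbitrarily small for any $\Cj$ target on a compact set.

The difficulty is that each hidden unit is a \emph{ridge function}: it depends on the input $x$ only through one projection $w\cdot x$. The target has to be broken into such functions without losing control of its gradient. In~\cite{czarnecki} this is left to a theorem of Hornik~\cite{hornik}, which rests on the Hahn--Banach theorem, the Riesz representation theorem and Fourier transforms of measures. Two interpolation lemmas and a corollary then turn sigmoids into ReLUs.

There are more elementary routes. One can start from the density of polynomials in the $\Cj$ norm and express polynomials through powers of linear forms. Pinkus~\cite[Section~4]{pinkus} does so for smooth activations, and Park and Wojtowytsch~\cite{park} reduce analytic activations to polynomials in a similar way. One can also start from a Fourier representation, as Hornik, Stinchcombe and White do~\cite{hsw}. For ReLU, either route is completed by a univariate interpolation argument. Closest to our approach is the observation of Diaconis and Shahshahani~\cite{diaconis} that sums of exponentials $e^{w\cdot x}$ are uniformly dense by the Stone--Weierstrass theorem, although this says nothing about gradients.

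Our ingredients are classical. Convolving with an entire kernel and truncating its series is Weierstrass's method~\cite{weierstrass}. Expanding $\exp(-e^t)$ in exponentials is the device behind Phragm\'en's inversion formula for the Laplace transform (see~\cite[Section~2.3]{abhn}). Our univariate network is a quadrature, with equal weights, of the familiar representation of a function as an integral of ReLUs against its second derivative (see e.g.~\cite{bubeck}).

We make three contributions. (\textbf{1}): We combine these ingredients into a self-contained proof of the theorem, with a formula for the network. (\textbf{2}): The same proof handles the kinks, which are set aside in~\cite[Remark~1]{czarnecki}. (\textbf{3}): As a separate addition, we cover targets that are differentiable only relative to the compact set, by giving a short proof of a theorem of Frerick, Loosveldt and Wengenroth~\cite{flw}.

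\section{Smoothing and Rounding}
\label{sec:construction}

We first fix the model and the norm. Let $\sigma(t)=\max(t,0)$. A \emph{network} is a finite sum
\[
h(x)=\sum_j a_j\,\sigma(w_j\cdot x+b_j),\qquad a_j,b_j\in\R,\quad w_j\in\R^d .
\]
Networks form a vector space, which contains the constants because $\sigma(0\cdot x+1)=1$. Assign to $\sigma'(0)$ any fixed value in $[0,1]$, and put $\nabla h(x)=\sum_j a_j\sigma'(w_j\cdot x+b_j)w_j$. This is what backpropagation returns. It is a weak gradient of $h$, and it is the classical gradient off finitely many hyperplanes. Leaky networks are defined in the same way from
\[
\sigma_\alpha(t)=\alpha t+(1-\alpha)\sigma(t),\qquad \sigma_\alpha'=\alpha+(1-\alpha)\sigma',\qquad \alpha\neq1 .
\]
On a nonempty compact set $K\subset\R^d$ we measure errors by
\[
\|u\|_K=\sup_{x\in K}\ \max\bigl\{|u(x)|,\,|\partial_1u(x)|,\dots,|\partial_du(x)|\bigr\}.
\]

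The construction uses two explicit objects. The first is the product of (reflected) Gumbel densities
\[
\rho(y)=e^{y_1+\dots+y_d}\exp\bigl(-e^{y_1}-\dots-e^{y_d}\bigr),
\]
which has integral $1$ by the substitution $s_i=e^{y_i}$. We rescale it to $\rho_n(y)=n^d\rho(ny)$ and truncate the Taylor series of the outer exponential:
\begin{equation}
\label{eq:kernel}
p_{n,N}(y)=n^d\,e^{n(y_1+\dots+y_d)}\sum_{k=0}^{N}\frac{(-e^{ny_1}-\dots-e^{ny_d})^k}{k!}.
\end{equation}
The second is the univariate network
\begin{equation}
\label{eq:round}
r_m(t)=\beta_m+\frac1m\sum_{j=1}^{m^2}\sigma\Bigl(t-\log\frac jm\Bigr),
\end{equation}
where the constant $\beta_m$ is chosen so that $r_m(0)=1$.

Let $f$ be continuous with compact support. Multiplying out~\eqref{eq:kernel} gives a finite sum $p_{n,N}(y)=\sum_w\lambda_we^{w\cdot y}$, and therefore
\begin{equation}
\label{eq:ridge}
(f*p_{n,N})(x)=\int f(y)\,p_{n,N}(x-y)\,dy=\sum_w c_w\,e^{w\cdot x},
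\qquad c_w=\lambda_w\int f(y)e^{-w\cdot y}\,dy .
\end{equation}
Our approximation to $f$ is the network
\begin{equation}
\label{eq:network}
h(x)=\sum_w c_w\,r_m(w\cdot x).
\end{equation}

\section{Theory and motivation}

The network~\eqref{eq:network} works once $n$, then $N$, then $m$ are taken large. Proofs are collected in the Supplementary Materials (SM). As usual, and as the appeal to Hornik's theorem in~\cite{czarnecki} requires, a $\Cj$ function on $K$ is one that is continuously differentiable on some open set containing $K$.

\begin{thm}
Let $f$ be a $\Cj$ function on a compact set $K\subset\R^d$, and let $\vep>0$. Then some ReLU network $h$ with one hidden layer satisfies $\|f-h\|_K<\vep$. The same holds for every leaky ReLU $\sigma_\alpha$.
\end{thm}

This contains Theorem~1 of~\cite{czarnecki}, whichever exponent is used for the first order Sobolev norm. For $1\le p<\infty$ and a finite Borel measure $\mu$ on $K$, the $W^{1,p}(\mu)$ error is at most $((d+1)\mu(K))^{1/p}\|f-h\|_K$, and the case $p=\infty$ is immediate. No point of $K$ is excluded, so $\mu$ may be the empirical measure of any training set in $K$.

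The choice of kernel is what makes the proof short. Derivatives of a convolution fall on $f$, so the kernel only has to be approximated uniformly. Convolution multiplies $e^{w\cdot x}$ by a constant, so a kernel made of exponentials gives a finite sum of ridge functions at once.

One could also read ``$\Cj$ on $K$'' intrinsically. Call $F:K\to\R^d$ a \emph{derivative} of $f:K\to\R$ if, for each $x\in K$,
\begin{equation}
\label{eq:intrinsic}
f(y)=f(x)+F(x)\cdot(y-x)+o(|y-x|)\qquad\text{as }y\to x\text{ in }K .
\end{equation}
On sets with cusps, a function with a continuous derivative need not have a $\Cj$ extension~\cite{flw}, and the argument of~\cite{czarnecki} does not reach it. The conclusion still holds.

\begin{prop}
Let $f:K\to\R$ have a continuous derivative $F$. Then $f$ and $F$ can be approximated uniformly on $K$, to any accuracy, by $h$ and $\nabla h$ for a single ReLU (or leaky ReLU) network $h$.
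\end{prop}

This proposition plays no part in the proof of Theorem~1.

\section{Discussion and Conclusion}

We have proved Sobolev approximation for ReLU networks from the exponential series, uniform continuity and the elementary rules for integrals. Like the earlier elementary proofs, ours passes first to smooth ridge functions and then to ReLUs. Both stages become simpler.

In the first stage, the polynomial route needs the Weierstrass theorem with derivatives and then an algebraic lemma on powers of linear forms. Here the work that would only have proved the former already yields ridge functions, and the algebraic lemma disappears. The shortest other argument we know periodises $f$ and applies Fej\'er's theorem in $d$ variables. Written out, it needs the closed form of Fej\'er's kernel and an estimate of its tails. Our kernels $\rho_n$ are dilates of one probability density, so they concentrate by a change of variables. One Taylor truncation takes the place of the periodisation, the kernel identity and the tail estimate.

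In the second stage, the usual argument picks a partition from a modulus of continuity, bounds the slopes of the interpolant by the mean value theorem, and rewrites the interpolant as a network. Formula~\eqref{eq:round} is a network from the start, and its slope is found by counting the integers below $me^t$.

The construction is not economical. Its width and coefficients can be very large, and, like the original theorem, it comes with no rate.

\newpage
\section*{Supplementary Materials for ``A Short Proof of Sobolev Approximation for ReLU Networks''}
\setcounter{section}{0}
\setcounter{thm}{0}
\setcounter{prop}{0}

\section{Proofs}

\begin{thm}
Let $f$ be a $\Cj$ function on a compact set $K\subset\R^d$, and let $\vep>0$. Then some ReLU network $h$ with one hidden layer satisfies $\|f-h\|_K<\vep$. The same holds for every leaky ReLU $\sigma_\alpha$.
\end{thm}

We need one lemma for the kernel~\eqref{eq:kernel} and one for the network~\eqref{eq:round}.

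\begin{lem}
\label{lem:smooth}
If $f\in\Cj(\R^d)$ has compact support $S$ and $\vep>0$, then $\|f-f*p_{n,N}\|_K<\vep$ for some $n,N$.
\end{lem}

\begin{proof}
Let $u$ be any of $f,\partial_1f,\dots,\partial_df$. It is bounded and uniformly continuous, so by dominated convergence
\[
\sup_x|(u*\rho_n)(x)-u(x)|\le\int\sup_x|u(x-y/n)-u(x)|\,\rho(y)\,dy\longrightarrow0\qquad(n\to\infty).
\]
Fix $n$ making this less than $\vep/2$ for all $d+1$ choices of $u$. The exponential series converges uniformly on bounded sets, so $p_{n,N}\to\rho_n$ uniformly on the compact set $K-S=\{x-y:x\in K,\ y\in S\}$. For large $N$, therefore,
\[
\sup_K|u*p_{n,N}-u*\rho_n|\le\|u\|_{L^1}\sup_{K-S}|p_{n,N}-\rho_n|<\vep/2 .
\]
Since $f$ has compact support, differentiation under the integral gives $\partial_i(f*p_{n,N})=(\partial_if)*p_{n,N}$, and the lemma follows.
\end{proof}

\begin{lem}
\label{lem:round}
If $|t|\le\log m$, then $|e^t-r_m'(t)|\le1/m$ and $|e^t-r_m(t)|\le|t|/m$.
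\end{lem}

\begin{proof}
The slope $\sigma'(t-\log(j/m))$ is $1$ if $j<me^t$, is $0$ if $j>me^t$, and lies in $[0,1]$ if $j=me^t$. As $me^t\le m^2$, summing over $j$ gives $me^t-1\le m\,r_m'(t)\le me^t$. This is the first bound. Integrating it from $0$ to $t$ gives the second.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Multiply $f$ by a smooth cutoff that equals $1$ near $K$ and has compact support in the open set where $f$ is $\Cj$. We may thus assume that $f\in\Cj(\R^d)$ has compact support. By Lemma~\ref{lem:smooth} and~\eqref{eq:ridge}, a finite sum $g(x)=\sum_wc_we^{w\cdot x}$ satisfies $\|f-g\|_K<\vep/2$. Let $T$ bound $|w\cdot x|$ for these $w$ and all $x\in K$. When $\log m\ge T$, Lemma~\ref{lem:round} shows that the network $h(x)=\sum_wc_wr_m(w\cdot x)$ satisfies
\[
\|g-h\|_K\le\frac1m\sum_w|c_w|\,(T+|w|),
\]
which is less than $\vep/2$ for large $m$.

For the leaky case, $\sigma(t)=(\sigma_\alpha(t)-\alpha t)/(1-\alpha)$ writes $h$ as a leaky network plus an affine function $\ell$. Near $K$ we have $\ell=\sigma_\alpha(\ell+C)-C\sigma_\alpha(1)$, for any constant $C$ with $\ell+C>0$ on $K$. Neither substitution changes $h$ or $\nabla h$ on $K$.
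\end{proof}

\section{Targets defined only on the compact set}

The proof of Theorem~1 is complete, and this section concerns only the weaker hypothesis~\eqref{eq:intrinsic}.

\begin{prop}
Let $f:K\to\R$ have a continuous derivative $F$. Then $f$ and $F$ can be approximated uniformly on $K$, to any accuracy, by $h$ and $\nabla h$ for a single ReLU (or leaky ReLU) network $h$.
\end{prop}

By Theorem~1 it suffices to find, for each $\vep>0$, a function $g$ that is smooth near $K$ and has $|g-f|\le2\vep$ and $|\nabla g-F|\le2\vep$ on $K$. Its existence is shown in~\cite[Theorem~4.2]{flw} using the Hahn--Banach theorem and Smirnov's decomposition of vector measures. We construct $g$ directly from an infimum over paths, a standard device in weak KAM theory and in analysis on metric spaces (see e.g.~\cite{ebpc}). The first paragraph below reproves~\cite[Theorem~2.2]{flw}.

\begin{proof}
Extend $f$ and $F$ continuously to $\R^d$ by Tietze's theorem. For a Lipschitz path $\gamma$ from $y$ to $x$ put
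\[
D(\gamma)=f(y)-f(x)+\int F(\gamma(t))\cdot\gamma'(t)\,dt .
\]
This is additive under concatenation, and it vanishes if $\gamma$ lies in $K$. Indeed, by~\eqref{eq:intrinsic} all Dini derivatives of $f\circ\gamma$ are then bounded in absolute value by $\operatorname{Lip}(\gamma)\max_K|F|$. So $f\circ\gamma$ is Lipschitz, and its derivative is $F(\gamma)\cdot\gamma'$ wherever $\gamma'$ exists.

We claim that for some $\delta>0$, every path of length at most $1$ in $U=\{x:\dist(x,K)<\delta\}$ has $|D(\gamma)|\le\vep$. Otherwise there are $1$-Lipschitz paths $\gamma_k$ on $[0,1]$ that stay within $1/k$ of $K$ and have $|D(\gamma_k)|>\vep$. By Arzel\`a--Ascoli, a subsequence converges uniformly to a $1$-Lipschitz path $\gamma$ in $K$. Along it, $F(\gamma_k)\to F(\gamma)$ uniformly. Also $\gamma_k'\to\gamma'$ weakly in $L^2$, since these derivatives are bounded and their integrals over intervals converge. Hence $D(\gamma_k)\to D(\gamma)=0$, a contradiction. Cutting a path into pieces of length at most $1$ now gives
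\[
|D(\gamma)|\le\vep\,(\len\gamma+1)\qquad\text{for every Lipschitz path $\gamma$ in $U$.}
\]

For $x\in U$ define
\[
q(x)=f(x)+\inf\{D(\gamma)+\vep\len\gamma:\ \gamma\text{ is a Lipschitz path in $U$ ending at $x$}\}.
\]
The last bound and the constant path give $f-\vep\le q\le f$. If the segment $[x,x+v]$ lies in $U$, appending it to paths, in either direction, gives
\begin{equation}
\label{eq:segment}
\Bigl|q(x+v)-q(x)-\int_0^1F(x+tv)\cdot v\,dt\Bigr|\le\vep|v| .
\end{equation}
In particular $q$ is continuous.

Finally, let $\eta$ be a smooth probability density supported in a ball about $0$ of radius less than $\delta/2$, so small that $f*\eta$ and $F*\eta$ are within $\vep$ of $f$ and $F$ on $K$. The function $g=q*\eta$ is smooth near $K$, and $|g-f*\eta|\le\vep$ on $K$. For $x\in K$ and $|v|<\delta/2$, averaging~\eqref{eq:segment} gives the same inequality for $g$ and $F*\eta$. Dividing by $|v|$ and letting $v\to0$ in each direction yields $|\nabla g-F*\eta|\le\vep$ on $K$. Thus $g$ has both required properties.
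\end{proof}

\end{document}
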